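# Consistency of Thompson Sampling for Stochastic Partial Monitoring Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite partial monitoring games fall into four classes according to their minimax regret, and the class of a game can be computed from its loss and feedback matrices. We prove that no such classification exists for Thompson sampling. From any two-counter machine we compute a finite game with rational losses and minimax regret $\Theta(T^{2/3})$. If the machine runs forever, Thompson sampling with the exact posterior has regret $o(T)$ uniformly over all opponents. If the machine halts, it has linear regret on an open set of opponents, and hence linear Bayesian regret. This holds for every prior whose density is bounded above and away from zero. We also prove that Thompson sampling has sublinear regret in the hard dynamic pricing game against every opponent of full support.

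## 1 Introduction

Partial monitoring (PM) models sequential decisions in which the learner sees a signal about the outcome instead of its loss (Rustichini, 1999; Piccolboni and Schindelhauer, 2001). A finite game consists of a loss matrix and a feedback matrix. In the stochastic setting, the outcomes are drawn independently from an unknown distribution, called the opponent's strategy.

The central result of the subject is the classification theorem of Bartók et al. (2011). Every finite game is trivial, easy, hard or hopeless, with minimax regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. The class is determined by linear-algebraic observability conditions. Algorithms that plan their exploration attain these rates (Cesa-Bianchi et al., 2006; Bartók et al., 2011) and, under regularity conditions, the optimal problem-dependent constant (Komiyama et al., 2015).

Thompson sampling (TS; Thompson, 1933) does no such planning, yet it performs very well in experiments on PM (Vanchinathan et al., 2014). Tsuchiya et al. (2020) gave an exact posterior sampler, TSPM, and a logarithmic regret bound for a Gaussian version of strongly locally observable games. They left hard games open. They expected TS to have linear minimax regret there in general, but conjectured sublinear regret on some instances, as their dynamic pricing experiments suggested. Lattimore and Szepesvári (2019, Appendix G) showed that TS can fail when the prior keeps it from ever playing a revealing action. This does not say which games TS solves under an ordinary prior.

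Undecidability is known for some related dynamics. The closest work to ours is that of Gamarnik and Katz (2010), who simulate a counter machine by a deterministic Skorokhod reflection problem driven by a cyclic clock. Andrade et al. (2023) simulate Turing machines by replicator dynamics. Both results concern noiseless trajectories with a given initial state and exactly specified parameters. Hanneke and Yang (2023) show that bandit learnability of certain infinite function classes is independent of set theory. That question concerns the best possible algorithm, and its analogue for finite PM is decidable.

Our goal is to determine whether the games on which TS has sublinear regret can be characterized. We show that they cannot: this set of games is not even recursively enumerable. The input is only the pair of matrices, so the reduction must control TS against every opponent and from every early history. The answer is the same for minimax, problem-dependent and Bayesian regret. In particular, there are hard games on which the minimax regret of TS is sublinear. Finally, we confirm the conjecture of Tsuchiya et al. (2020) for the hard game used in their experiments.

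## 2 Preliminaries

A game has $N$ actions, $M$ outcomes, loss vectors $L_i\in\mathbb R^M$ and feedback symbols $h_{i,j}$. In round $t$ the learner chooses $i(t)$, an outcome $j(t)$ is drawn independently from $p^*$ in the simplex $\mathcal P_M$, and the learner observes $h_{i(t),j(t)}$. The pseudo-regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(L_{i(t)}^\top p^*-\min_iL_i^\top p^*\Big).$$
The signal matrix of action $i$ is $(S_i)_{y,j}=\mathbb 1[h_{i,j}=y]$. Its cell $\mathcal C_i$ is the set of strategies for which it is optimal.

**Definition 1** (Hard games; Bartók et al., 2011). A game is *non-degenerate* if its loss vectors are distinct and all cells have nonempty interior. Actions $i,k$ are *neighbors* if $\mathcal C_i\cap\mathcal C_k$ has dimension $M-2$. The game is *globally observable* if every $L_i-L_k$ lies in $\sum_l\operatorname{Im}S_l^\top$. It is *locally observable* if, for all neighbors, the sum can be restricted to those $l$ with $\mathcal C_l\supseteq\mathcal C_i\cap\mathcal C_k$. It is *hard* if it is globally but not locally observable.

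**Definition 2** (Thompson sampling). A prior on $\mathcal P_M$ is *regular* if its density is bounded above and away from zero. TS first plays each action a fixed number of times, possibly zero. In each later round it draws $\tilde p_t$ from the exact posterior and plays a minimizer of $L_i^\top\tilde p_t$.

The uniform prior is regular. So is the truncated Gaussian prior of TSPM.

**Definition 3** (Two-counter machine). A machine has finitely many states, including distinct initial and halting states, and two nonnegative integer counters that start at zero. Depending on the state and on which counters are zero, each step moves to a new state and changes each counter by at most one.

Halting is undecidable (Minsky, 1967). Hence the machines that run forever do not form a recursively enumerable set.

**Notation.** We write $P_t(i)$ for the conditional probability that TS plays $i$ in round $t$, and use the same notation for sets of actions. Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between the distributions on $\{-1,1\}$ with means $a$ and $b$. Thus $\mathrm{kl}(0,b)=-\frac12\log(1-b^2)$. We fix $\tau=7/25$ and use the identity
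$$\kappa:=\mathrm{kl}(0,\tau)=2\,\mathrm{kl}(0,1/5)=\log(25/24).\tag{1}$$
Appendix A lists the main symbols.

## 3 Construction of the Game

The game has two main kinds of actions. *Probes* are played $O(\log T)$ times against the opponents of interest, and their play counts carry out a computation. *Alarms* reveal the whole outcome. The losses are designed so that TS can stop playing alarms only if the probes keep exhibiting a halting run.

### 3.1 Probe Networks

A *network* is a finite set $\mathcal J$ of probes, partitioned into *gates*. Each probe $j$ has a positive integer *demand* $c_j$ and a set $I_j\subseteq\mathcal J$ of *inputs* outside its own gate. A *source* is a probe of demand 1 that has no inputs and is a gate by itself. Our networks have two distinguished sources $g,v$ and an *output* probe $o$.

Let $N_j(s)$ count the plays of $j$ up to a real time $s\ge0$, which will be proportional to $\log t$. The count of a gate is the sum of the counts of its probes. Given $\delta\in(0,1/4]$, define the *targets*
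$$\varphi_j(s)=c_js-\sum_{i\in I_j}N_i(s)\quad(j\ne g),\qquad \varphi_g(s)=\frac{s}{1+\delta}.$$

**Definition 4** (Tracking). The counts are *$(\beta,s_0)$-tracking* if every probe $j$, with $Y$ the count of its gate, satisfies
$$Y(s)\ge\varphi_j(s)-\beta(s+s_0)\quad\text{for all }s,\tag{T1}$$
$$Y(s)\le\varphi_j(s)+\beta(s+s_0)\quad\text{whenever $j$ is played at time }s.\tag{T2}$$

This is an approximate Skorokhod problem. The following deterministic statement is proved in Appendix C.

**Proposition 1.** From a machine one can compute a network, an integer $\Gamma$ and integers $b_j\ge0$ such that the following hold whenever $0<\beta\le\delta/\Gamma$.

(a) If the machine runs forever and the counts are $(\beta,s_0)$-tracking, then $o$ is played finitely often.

(b) If the machine halts, there is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Suppose the network is *primed*: at some time $\sigma_*\le s_0/2$, every probe with $b_j>0$ has count $b_js_0$, and its plays up to then are exempt from (T2). If the counts are otherwise $(\beta,s_0)$-tracking up to a time $s\ge\sigma_*$, then $N_o(s)\ge10^{-5}s$.

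### 3.2 Feedback and Losses

Let $\mathcal K=\mathcal J\cup\{h,z\}$, where $h$ and $z$ are two new indices. The outcomes are the pairs $(k,\pm)$ with $k\in\mathcal K$. We write a strategy as
$$p_{k,\pm}=w_k\,\frac{1\pm\theta_k}{2},$$
so $w_k$ is the probability of index $k$ and $\theta_k$ is the mean of its sign.

The actions are the probes, the alarms, a *default* action and a *blind* action. Every action reveals the index of the outcome. Signs are revealed as follows.

- The sign of $j\in\mathcal J$ is revealed by the probes in its gate, by its inputs and by the alarms.
- The sign of $h$ is revealed by $o$ and by the alarms.
- The sign of $z$ is revealed only by the alarms.

Set $c_h=10^{-6}$, $c_z=1$ and $\omega=(\sum_{k}1/c_k)^{-1}$. Define
$$\alpha_k=c_kw_k/\omega,\qquad\delta=\alpha_g-1,\qquad\eta=\delta/K,$$
where the integer $K\ge100$ is specified in Appendix D.1. The loss of an action is the negative of its reward in the following table.

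| Action | Expected reward |
|---|---|
| default | $0$ |
| probe $j$ | $w_j(\theta_j-\tau)/100$ |
| blind | $w_z(\theta_z-\tau)/100$ |
| alarms (A1) | $-\delta$ and $\delta-1/4$ |
| alarms (A2), for $k\notin\{g,z\}$ | $\pm(\alpha_k-1)-\eta$ |
| alarms (A3), for distinct $j,k\in\mathcal J$ | $\alpha_j(\pm\theta_j-\frac15)+\alpha_k(\pm\theta_k-\frac15)-\eta$ |
| alarm (A4) | $w_h(\theta_h-\tau)$ |

There is one alarm for each choice of signs. Every reward is a rational linear function of $p\in\mathcal P_M$. We merge duplicate alarms and delete those whose cells have empty interior, which can be done by linear programming. Up to a null set, this does not change the region in which an alarm is optimal. Let $\mathcal A$ be the set of alarms.

**Proposition 2.** The game is non-degenerate and hard.

The proof is in Appendix B.

## 4 Theoretical Analysis

**Types of Consistency.** TS is *minimax consistent* on a game if $\sup_{p^*}\mathbb E[\mathrm{Reg}(T)]=o(T)$. It is *pointwise consistent* if $\mathbb E[\mathrm{Reg}(T)]=o(T)$ for each $p^*$. It is *Bayes consistent* if the average of $\mathbb E[\mathrm{Reg}(T)]$ over its prior is $o(T)$. Each property implies the next. Our theorem separates the strongest from the failure of the weakest.

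### 4.1 Main Result

**Theorem 3** (Undecidability). From any two-counter machine one can compute a finite, non-degenerate, hard game with rational losses such that TS with any regular prior satisfies the following.

(a) If the machine runs forever, then
$$\sup_{p^*\in\mathcal P_M}\mathbb E[\mathrm{Reg}(T)]=o(T).$$

(b) If the machine halts, there is a nonempty open set of strategies $p^*$, each with full support and a unique optimal action, for which
$$\liminf_{T\to\infty}\mathbb E[\mathrm{Reg}(T)]/T>0.$$

The proof is given in Appendix D.

**Corollary 4.** Fix a regular prior and any of the three types of consistency. The set of non-degenerate hard games with rational losses on which TS is consistent is not recursively enumerable.

*Proof.* In case (b), Fatou's lemma shows that the Bayesian regret is linear. Hence TS is consistent on the constructed game exactly when the machine runs forever. ∎

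*Remark.* The corollary rules out more than a single test such as local observability. Any effective list of checkable sufficient conditions, even an infinite one, misses a game on which TS is minimax consistent. Likewise, any sound and effectively axiomatized theory fails to prove consistency for some such game.

### 4.2 Technical Difficulties of the Analysis

The logarithm of a posterior probability is, to first order, a sum of divergences weighted by play counts. This is also the starting point of Gopalan et al. (2014). Suppose that $\theta^*_j=0$ and $\alpha^*_j=1$, and measure time by
$$s=\frac{\log t}{\kappa\omega}.\tag{2}$$
After $n$ plays of actions that reveal the sign of $j$, TS chooses probe $j$ with probability about $e^{-\kappa\omega n/c_j}$. It therefore keeps $n\gtrsim c_js$, and plays $j$ only when this constraint is tight. This is tracking.

The main difficulty is that the reduction does not choose $p^*$. The opponent can perturb every demand, and a small perturbation can make a long computation halt falsely. Adding gates to detect the perturbation does not solve this, since they can be perturbed too.

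We instead use the geometry of the cells. Take two probes whose constraints are tight. The pairs $(\theta_j,\theta_k)$ of posterior density at least $1/t$ form an oval that touches the lines $\theta_j=\tau$ and $\theta_k=\tau$. By (1), when the oval is centered at the origin it also passes through the four points $(\pm\frac15,\pm\frac15)$. The cells of the alarms (A3) lie within $O(\eta)$ of these points, and moving the center pushes the oval into one of them. So TS avoids alarms only if all calibration errors are $O(\delta/K)$.

The opponent still chooses the tolerance $\delta$. However, the same $\delta$ slows down the source $g$, and the network uses this lag to drive a timer. The timer dominates the accumulated error and stops the output before a false halt can occur. A smaller $\delta$ allows a longer computation but forces a more accurate one. Since the timer and the output test work from any state, we need no control over the early rounds in case (a).

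## 5 Dynamic Pricing

In the *dp-hard* game of Tsuchiya et al. (2020), prices $i$ and valuations $j$ lie in $\{1,\dots,N\}$. The seller observes $\mathbb 1[i\le j]$. The loss is $j-i$ if $i\le j$, and a constant $c>0$ otherwise. This particular family can be analyzed directly.

**Proposition 5.** In dp-hard, TS with a regular prior satisfies $\mathrm{Reg}(T)=o(T)$ almost surely and in expectation for every $p^*$ of full support.

This covers all strategies in their experiments. The reason is that a price cannot be played infinitely often unless the next higher price is too. The proof is in Appendix E.

## 6 Conclusion and Discussion

We showed that the consistency of TS on finite PM games is undecidable, although the existence of a consistent algorithm is decided by linear algebra. The result needs neither a misspecified model nor a singular prior, and the failure occurs on an open set of opponents.

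Our games are large and artificial. The open set and the slope in Theorem 3(b) can be extremely small, and we give no rate in Theorem 3(a). It remains open whether consistency is decidable for a fixed number of outcomes, and which sublinear minimax rates TS can have on hard games.

## Broader Impact

This work is theoretical. It shows that no general procedure can certify TS for every feedback structure on which it works. Applications that need a guarantee should use a game-specific analysis or an algorithm with explicit exploration.

## A Notation

| Symbol | Meaning |
|---|---|
| $t$, $s$ | round, and logarithmic time (2) |
| $w_k$, $\theta_k$ | probability and mean sign of index $k$; starred under $p^*$ |
| $n_k(t)$ | plays before round $t$ of actions that reveal the sign of $k$ |
| $m_k(t)$, $\mu_k(t)$ | number and mean of the signs of $k$ observed before round $t$ |
| $Q_t$ | posterior in round $t$ under the uniform prior |
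| $X_r$, $W_r$, $V_k$ | clock counts, window functions and time scales |
| $x$, $e$ | encoded configuration and timer |

## B Basic Properties of the Game and the Posterior

*Proof of Proposition 2.* For $0<\delta<1/4$, let $w^\delta$ be the probability vector with $\alpha_g=1+\delta$, $\alpha_z=1-\delta$ and all other $\alpha_k=1$. At $w=w^\delta$ and $\theta=0$, the default action is uniquely optimal. Raising a single $\theta_k$ slightly above $\tau$ leaves (A1)–(A3) negative, and makes the corresponding probe, the blind action or (A4) uniquely optimal. This proves non-degeneracy.

An alarm reveals the outcome, so the game is globally observable. Near the point with $w=w^\delta$, $\theta_z=\tau$ and all other $\theta_k=0$, only the default and blind actions can be optimal. They are neighbors, and neither reveals anything about $\theta_z$. Hence local observability fails. ∎

**Posterior.** The posterior of a regular prior lies between $c_\pi Q_t$ and $Q_t/c_\pi$ for a constant $c_\pi>0$. Under $Q_t$, the vector $w$ and the variables $\theta_k$ are mutually independent. The vector $w$ is Dirichlet and concentrates at $w^*$, because every round reveals the index. Each $(1+\theta_k)/2$ is Beta distributed. The usual entropy bounds on binomial coefficients show that the density $q_k$ of $\theta_k$ satisfies
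$$\tfrac12e^{-m_k\mathrm{kl}(\mu_k,\theta)}\le q_k(\theta)\le\tfrac12(m_k+1)e^{-m_k\mathrm{kl}(\mu_k,\theta)}.\tag{3}$$

Under any policy, the outcomes of the rounds counted by $n_k$ are an initial segment of an i.i.d. sequence with law $p^*$. If $w_k^*>0$ and $n_k\to\infty$, then $m_k/n_k\to w^*_k$ and $\mu_k\to\theta^*_k$ almost surely.

**Action selection.** The table of rewards gives three rules.

- **(R1)** If some alarm has sampled reward above $1/100$, an alarm is played.
- **(R2)** If some alarm has positive sampled reward and $\theta_k\le\tau$ for all $k\in\mathcal J\cup\{z\}$, an alarm is played.
- **(R3)** Probe $j$ is played only if $\theta_j\ge\tau$. If $\theta_j>\tau$ and $\theta_k\le\tau$ for all other $k\in\mathcal J\cup\{z\}$, then $j$ or an alarm is played.

We also use three standard facts.

- **(F1)** Almost surely, $i$ is played infinitely often if and only if $\sum_tP_t(i)=\infty$. This is Lévy's conditional Borel–Cantelli lemma.
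- **(F2)** With probability tending to one as $t_0\to\infty$, no action $i$ is played in a round $t>t_0$ with $P_t(i)\le1/(t\log^2t)$. This is a union bound.
- **(F3)** With probability at least $1-Ne^{-a/2}$, for all $i$ and $t$,
$$\sum_{t_0<u\le t}P_u(i)\le a+2\sum_{t_0<u\le t}\mathbb 1[i(u)=i].$$
This is the maximal inequality for the supermartingale $\exp\sum_u(P_u(i)/2-\mathbb 1[i(u)=i])$.

## C Proof of Proposition 1

This appendix is deterministic. Constants in $O(\cdot)$ depend only on the network and can be computed from the recursions below. We choose $\Gamma$ after the network, so large that each of the finitely many $O(\beta)$ error bounds is at most $\delta/1000$. All arguments run forward in time, so they also apply when tracking holds only up to a finite time.

Apply (T1) throughout $[u,s]$, and (T2) at the last play in that interval. For a gate with no exempt plays after $u$, this gives
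$$Y(s)=\max\Big\{Y(u),\ \sup_{u\le u'\le s}\max_j\varphi_j(u')\Big\}+O(\beta(s+s_0)),\tag{4}$$
where $j$ ranges over the gate. For $u=0$ we may replace $Y(u)$ by $0$. For $s\ge s_0$ the error is $O(\beta s)$.

### C.1 A Map with a Timer

We use a piecewise affine encoding, as in Koiran et al. (1994). Restarting a machine to handle arbitrary initial states is an idea from Blondel et al. (2001). That a finite run survives small perturbations is familiar from Asarin and Bouajjani (2001).

An *expression* is a formula built from variables using addition, negation, maximum and minimum. Write $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$, applied coordinatewise.

Encode a configuration by a vector $x\in[0,1]^D$. It contains an indicator $x_q$ for each non-initial state $q$, and the number $y_i=1-2^{-n}$ when counter $i$ holds $n$. Let $x_H$ be the indicator of the halting state, which we make absorbing. Let $\zeta_n$ encode the configuration after $n$ steps, so $\zeta_0=0$.

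On valid codes, the initial state has indicator $1-\sum_qx_q$, and $\min\{2y_i,1\}$ indicates that counter $i$ is positive. Each case of the transition table therefore has an indicator $\chi$ that is a minimum of three expressions. Define $F$ as follows.

- The new $x_q$ is the sum of $\chi$ over the cases leading to $q$.
- The new $y_i$ is the sum over all cases of $\min\{\chi,\psi(y_i)\}$. Here $\psi(y)$ is $(1+y)/2$ for an increment, $y$ for no change and $(2y-1)^+$ for a decrement.

Finally, clip the result. Then $F(\zeta_n)=\zeta_{n+1}$. Let $\Lambda\ge1$ be an integer Lipschitz constant of $F$ for the maximum norm $\|\cdot\|$.

Define $\Phi=(\Phi_x,\Phi_e)$ on $\mathbb R^{D+1}$ by first clipping the arguments and then setting
$$\Phi_x(x,e)=\operatorname{clip}\big(F(x)-(4x_H-1)^+\mathbf 1\big),$$
$$\Phi_e(x,e)=\operatorname{clip}\big(\max\{\operatorname{clip}(\Lambda e)-(4x_H-2)^+,\ 16e-1\}\big).$$
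Each coordinate of $2\Phi$ is an expression in $1$, $x$ and $e$.

**Lemma 6.** Let $\delta>0$, and suppose that for all $k$
$$\|x_{k+1}-\Phi_x(x_k,e_k)\|\le\delta,\qquad\delta\le e_{k+1}-\Phi_e(x_k,e_k)\le6\delta.\tag{5}$$

(a) If the machine runs forever, then $e_k\ge1$ for all large $k$.

(b) If it halts, $\delta$ is small enough and $\operatorname{clip}(x_0,e_0)=0$, then $e_k\le1/16$ for all $k$.

*Proof.* (a) Once $e_k\ge1/8$, all later values are at least 1. So suppose that $e_k<1/8$ for all $k$. For $k\ge1$ we have $e_k>0$, and $x_{k,H}\le1/2$ implies $e_{k+1}\ge\Lambda e_k+\delta$. Hence $x_{l,H}>1/2$ for infinitely many $l$.

Fix such an $l$. Then $\Phi_x(x_l,e_l)=0$, so $\|x_{l+1}-\zeta_0\|\le\delta\le e_{l+1}$. If $\|x_k-\zeta_n\|\le e_k$, then $x_{k,H}<1/4$, and therefore
$$\|x_{k+1}-\zeta_{n+1}\|\le\Lambda e_k+\delta\le e_{k+1}.$$
By induction, $x_{k,H}<1/4$ for all $k>l$, a contradiction.

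(b) Let the machine first halt at step $n$, and let $6(n+1)\Lambda^n\delta\le1/16$. Suppose the clipped state at step $k$ is within $6\delta$ of zero. By induction on $i\le n$, the clipped state at step $k+i$ is within $6(i+1)\Lambda^i\delta$ of $(\zeta_i,0)$. At $i=n$ we have $x_H\ge3/4$ and $e\le1/16$, so $\Phi=0$. The next state is again within $6\delta$ of zero, and the argument repeats. ∎

### C.2 Evaluating Expressions

A *signal* is a function $cs-\sum_{i\in I}N_i(s)$ with $c\in\mathbb Z$. After adding a large integer multiple of $s$, any signal can serve as the target of a new probe.

Call a count $y$ *tame at $s$* if $y(s)\le32s$ and
$$y(u')-y(u)\le u'-u+4\beta s\qquad\text{for }s/2\le u\le u'\le s.$$
Consider a one-probe gate of demand 1 with $b_j\le16$. Its target grows at rate at most 1, so (T1) and (T2) make its count tame at every $s\ge s_0$.

**Lemma 7.** Let $f$ be an expression in $s$ and some probe counts. One can add gates and form a signal $\hat f$ such that $\hat f(s)=f(s)+O(\beta s)$ at every $s\ge s_0$ at which those counts are tame. The added gates do not depend on the demands or inputs of the probes appearing in $f$.

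*Proof.* Write $f$ as a tree whose operations are sums and $-\max\{f_1,\dots,f_r\}$. The leaves are integer multiples of $s$ and negated counts $-y$, which are signals. We arrange that each leaf $-y$ is an argument of a $-\max$ node.

For a $-\max$ node, add a gate with $r$ probes whose targets are $Rs+\hat f_i(s)$, where $R$ is a large integer. Its output is the signal $Rs-Y(s)$. For a sum, add the two signals. They involve disjoint sets of probes, so the result is a signal.

Let $d_*$ be the height of the tree, and put $\rho_d=\frac12+\frac{d}{2d_*}$. Fix $s$ as in the statement. We claim that each node $f'$ of height $d$ has a constant $A$ such that
$$|\hat f'(u)|\le As\quad(u\le s),\qquad \hat f'(u)=f'(u)+O(\beta s)\quad(\rho_ds\le u\le s).$$
This is clear for leaves and passes to sums.

Consider a gate whose arguments satisfy the claim with constant $A$. By (4),
$$Y(u)=\sup_{u'\le u}\big(Ru'+\max_i\hat f_i(u')\big)^++O(\beta s).$$
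Thus $|Ru-Y(u)|\le(A+1)s$. Take $R\ge4Ad_*$. For $u\ge\rho_ds$, the term $u'=u$ is then nonnegative and dominates all terms with $u'\le\rho_{d-1}s$.

Take $R$ also larger than the Lipschitz constants of the $f_i$ for the maximum norm on their variables. By tameness, the term $u'=u$ dominates the remaining terms up to $O(\beta s)$. This proves the claim. ∎

### C.3 The Clock

The clock is a cycle of three mutually inhibiting groups, in the spirit of May and Leonard (1975). Each group $r\in\mathbb Z/3$ consists of 17 one-probe gates of demand 1. The inputs of each are the probes of group $r+1$. We set $b_j=16$ in groups 0 and 1, and $b_j=1$ in group 2.

By (4), counts in the same group differ by $O(\beta s)$. Let $X_r$ be the count of one fixed probe in group $r$. Its target is $s-17X_{r+1}+O(\beta s)$. Subscripts of $X$ and $W$ are read modulo 3, where
$$W_r=\min\{s-4X_r,\ \ 8X_r-s,\ \ X_r-8X_{r-1}\}.$$

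**Lemma 8.** Suppose that at some time $\sigma\ge s_0$ the values $V_0=X_0(\sigma)$ and $V_{-1}=X_2(\sigma)$ satisfy
$$3.9V_0\le\sigma\le9V_0,\qquad V_{-1}\le V_0/7.\tag{6}$$
Then there are $V_1,V_2,\dots$ with $14V_k\le V_{k+1}\le18V_k$ for $k\ge0$ such that the following hold. Call $[3V_k,9V_k]$ *window $k$*.

1. For $k\ge0$, $V_{k+1}/V_k=17-16V_{k-1}/V_k+O(\beta)$.
2. For $k\ge1$, $X_k=V_k$ in window $k$, and $16W_k(6V_k)\ge6V_k$.
3. For $s\ge4V_1$, $W_r(s)\le-s/10$ unless $s$ lies in a window $k\equiv r$.

In a primed network, (6) holds with $V_0=16s_0$, $V_{-1}=s_0$ and $\sigma=4V_0$. In that case, item 2 also holds for $k=0$ and item 3 holds for all $s\ge s_0$.

*Proof.* Suppose that (6) holds with indices shifted by $k$. Then $1.4V_k\le X_{k+1}(\sigma)\le10V_k$ by (4). So the target of $X_k$ is at most $s-23V_k+O(\beta s)$, and $X_k$ remains equal to $V_k$ until time $20V_k$.

As long as $X_k=V_k$, (4) gives
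$$X_{k-1}(s)=\max\{V_{k-1},\ s-17V_k\}+O(\beta s).\tag{7}$$
Hence the target of $X_{k+1}$ is
$$\min\{s-17V_{k-1},\ 289V_k-16s\}+O(\beta s).\tag{8}$$
The minimum in (8) peaks at $s=17V_k+V_{k-1}$, with value $17V_k-16V_{k-1}$, and falls to $V_k$ at $s=18V_k$. Thus, by time $18V_k$, the count $X_{k+1}$ has stopped at a value
$$V_{k+1}=17V_k-16V_{k-1}+O(\beta V_k)\in[14V_k,18V_k].$$
This value keeps $X_k$ constant until time $16V_{k+1}$. So (7) and (8) remain valid until then, and $X_{k+1}$ stays constant too. In particular, (6) holds for $k+1$ at time $4V_{k+1}$.

Induction gives item 1 and the first part of item 2. The second part follows from (7) and $V_k-8V_{k-1}\ge3V_k/7$.

For item 3, let $s\in[4V_k,4V_{k+1}]$. By (8), $X_{k+1}(s)\ge\min\{s/3,V_{k+1}\}-O(\beta s)$. Up to $O(\beta s)$, we therefore have

- $W_k\le8V_k-s\le-s/9$ if $s\ge9V_k$;
- $W_{k+1}\le s-4X_{k+1}\le-s/3$ if $s\le3V_{k+1}$;
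- $W_{k+2}\le X_{k+2}-8X_{k+1}\le-s$.

In a primed network, $X_0$ and $X_2$ do not move between $\sigma_*$ and $4V_0$, because their targets are at most $s-17V_0$. On $[s_0,4V_0]$ we have $W_0\le s-4V_0$, $W_1\le X_1-8V_0\le-3V_0$ and $W_2\le-7V_0$. Together with the argument above for $k=0$, this gives the last assertions. ∎

### C.4 Registers

A *register of phase $r$ with expression $f$* is a one-probe gate. Its target is the signal given by Lemma 7 for
$$\min\{f,\ 16W_r,\ s\}=-\max\{-f,\ -16W_r,\ -s\}.$$
Apply (T1) to the gate at the root of this tree. The register's target is always at most $s+\beta(s+s_0)$, so its count is at most $s+O(\beta(s+s_0))$. Since the clock counts are tame, the target is also at most $16W_r+O(\beta s)$ for $s\ge s_0$. Neither bound needs the other counts in $f$ to be tame. Hence, wherever item 3 of Lemma 8 applies, the register moves only in windows $k\equiv r$.

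For each $r\in\mathbb Z/3$, create a bank of $D+1$ registers of phase $r$, with count vector $a_r$ and expressions
$$2X_r\Big(\mathbf 1+\Phi\big(8a_{r-1}/X_r-\mathbf 1\big)\Big)+(0,\dots,0,\ s-N_g).\tag{9}$$
These are indeed expressions: in $2\Phi$, replace $1$ by $X_r$ and the arguments by $8a_{r-1}-X_r\mathbf 1$. The banks refer to each other cyclically, which is allowed by the last sentence of Lemma 7.

The output $o$ is a register of phase 0 with expression $3X_0-16a_{2,D+1}$. Set $b_o=16$, and $b_j=0$ for all other probes outside the clock. With the sources $g$ and $v$, this completes the network.

In window $k$, the bank $a_{k-1}$ is constant. Use its value there to define
$$(x_k,e_k)=8a_{k-1}/V_k-\mathbf 1.$$

**Lemma 9.** Under (6), this sequence satisfies (5) for all large $k$. In a primed network it satisfies (5) for all $k\ge0$, and $\operatorname{clip}(x_0,e_0)=0$. For the same $k$, if $k\equiv0$, the target of $o$ in window $k$ is
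$$\min\{V_k(1-2e_k),\ 16W_0,\ s\}+O(\beta V_k).\tag{10}$$

*Proof.* Put $R_k=V_k/V_{k-1}$. Item 1 of Lemma 8 gives $|R_{k+1}-16|\le|R_k-16|/14+O(\beta)$ for $k\ge1$. So $R_k=16+O(\beta)$ for large $k$, and for all $k\ge0$ in a primed network.

Let $s$ lie in window $k$. The bank $a_{k-1}$ is constant on $[s/2,s]$, since $9V_{k-1}<1.5V_k$. It is therefore tame, and Lemma 7 applies to every register of phase $k$. This proves (10).

We have $s-N_g=\delta's+O(\beta s)$, where $\delta'=\delta/(1+\delta)$ satisfies $0.8\delta\le\delta'\le\min\{\delta,1/5\}$. Up to $O(\beta V_k)$, every coordinate of (9) at $s=6V_k$ lies in $[2V_k,5.2V_k]$. It is thus below both $16W_k$ and $s$. The previous contents of bank $a_k$ are at most $V_k$.

By (4), at the end of the window,
$$a_k=2V_k\big(\mathbf 1+\Phi(x_k,e_k)\big)+(0,\dots,0,\gamma V_k)+O(\beta V_k),\qquad 6\delta'\le\gamma\le9\delta'.$$
Multiplying by $8/V_{k+1}$ and subtracting $\mathbf 1$ gives (5).

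In a primed network, every bank entry is at most $2s_0=V_0/8$ at time $s_0$, and does not move again before its first window. Hence $(x_0,e_0)\le0$. ∎

*Proof of Proposition 1.* (a) Suppose that $o$ is played at arbitrarily large times. At such a time $\sigma$, (T2) gives $W_0(\sigma)\ge-O(\beta\sigma)$, which implies (6). By Lemmas 9 and 6(a), $e_k\ge1$ for all large $k$. Then (10) prevents further plays of $o$ inside the windows, and item 3 of Lemma 8 prevents them outside. This is a contradiction.

(b) By Lemmas 9 and 6(b), $e_k\le1/16$ for all $k$. For $k\equiv0$, (10) then gives $N_o(6V_k)\ge V_k/2$. Since $6V_{k+3}\le6\cdot18^3V_k$, we obtain $N_o(s)\ge10^{-5}s$ on $[6V_k,6V_{k+3}]$. Before time $6V_0$, the priming gives $N_o\ge V_0$. ∎

## D Regret Analysis of Thompson Sampling

We identify round $t$ with the time $s$ in (2). For a probe $j$, the number $n_j$ is the sum of the count of its gate, the counts of its inputs and the number of alarms played.

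### D.1 Calibration

**Lemma 10.** There is an absolute integer constant $C_0$ such that the following holds for every $p^*\in\mathcal P_M$. Almost surely on the event that alarms are played finitely often,

1. $0<\delta^*\le1/4$;
2. $o$ is played infinitely often;
3. with $\delta=\delta^*$, the counts are $(\beta,s_0)$-tracking for $\beta=C_0\eta^*\max_jc_j$ and some finite random $s_0$.

We set $K=\max\{100,\ C_0\Gamma\max_jc_j\}$, so that $\beta\le\delta^*/\Gamma$. The network does not depend on $K$, so the definition is not circular.

*Proof.* We work on the stated event. By (F1), $\sum_tP_t(\mathcal A)<\infty$.

*Step 1: rough bounds on $w^*$.* By (R1) and the concentration of $w$, the alarms (A1) and (A2) have reward at most $1/100$ at $p^*$. So, with $Q_t$-probability tending to one, $|\eta|\le0.01$ and $0.9\le\alpha_j\le1.3$ for all probes $j$.

*Step 2: rough bounds on $\theta^*$.* For such $w$, if $\theta_j\ge0.9$ then some alarm (A3) has reward at least $0.63-0.26-0.01$. If $m_j$ stayed bounded, (R1) would keep $P_t(\mathcal A)$ bounded away from zero. Hence $m_j\to\infty$ for every probe. In particular, both sources are played infinitely often.

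Let $j$ be a probe, and choose $k\in\{g,v\}\setminus\{j\}$. If $|\theta_j|\ge0.19$ and $\theta_k\ge\tau$, some alarm (A3) has reward at least $0.072-0.013-0.01>0.01$. If $|\theta^*_j|\ge1/5$, independence, (R1) and (R3) would therefore give $P_t(\mathcal A)\ge c_\pi^2P_t(k)/2$ for large $t$. This contradicts $\sum_tP_t(k)=\infty$. Thus $|\theta^*_j|<1/5$ for all probes.

*Step 3: exact bounds on $w^*$.* The law of $\theta_z$ under $Q_t$ is eventually fixed. With Step 2, this shows that
$$Q_t\big(\theta_k\le\tau\text{ for all }k\in\mathcal J\cup\{z\}\big)$$
is bounded away from zero. By (R2), no alarm (A1) or (A2) has positive reward at $p^*$. So $0\le\delta^*\le1/4$, and $|\alpha^*_k-1|\le\eta^*$ for $k\notin\{g,z\}$.

Suppose that $\delta^*=0$. By the law of the iterated logarithm, the $Q_t$-mean of $w_g$ is below $\omega-t^{-1/2}$ infinitely often. Its variance is at most $1/(4t)$, so $Q_t(\delta<0)\ge3/4$ in those rounds. By (R2), this contradicts summability, which proves item 1.

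If $o$ were played finitely often, $Q_t(\theta_h>\tau)$ would eventually be a positive constant. Then (R2) and the alarm (A4) would give the same contradiction. This proves item 2.

*Step 4: upper bounds on sample sizes.* By (F2), (R3) and (3), in the rounds in which probe $j$ is played,
$$m_j(t)\,\mathrm{kl}(\theta_j^*,\tau)\le(1+o(1))\log t.\tag{11}$$
For a source this holds in all rounds, because after the last alarm only its own plays reveal its sign.

*Step 5: lower bounds on sample sizes.* Let $d_j=\mathrm{kl}(|\theta_j^*|,\frac15+\eta^*)>0$. We claim that for distinct probes $j,k$,
$$\liminf_{t\to\infty}\frac{m_j(t)d_j+m_k(t)d_k}{\log t}\ge1.\tag{12}$$
Suppose instead that the ratio is at most $1-\varepsilon$ for infinitely many $t$. Consider samples in which $w$ is close to $w^*$ and $\theta_j$ lies in a short fixed interval just beyond $\pm(\frac15+\eta^*)$, on the side of $\theta^*_j$. Require the same of $\theta_k$, and require all other coordinates in $\mathcal J\cup\{z\}$ to be at most $\tau$.

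For these samples, an alarm (A3) has reward at least $1.8\eta^*-\eta>0$, so (R2) applies. By (3), there is a random $c>0$ such that, for large such $t$ and all $u\in[t/2,t]$,
$$P_u(\mathcal A)\ge c\,e^{-(1+\varepsilon/2)(m_j(u)d_j+m_k(u)d_k)}\ge c\,t^{-1+\varepsilon/2}.$$
This contradicts summability and proves (12).

*Step 6: combining the bounds.* Constants in this step are absolute. Consider
$$\mu\mapsto\tfrac12\mathrm{kl}(\mu,\tau)-\mathrm{kl}(|\mu|,\tfrac15).$$
On each of $[-\frac15,0]$ and $[0,\frac15]$, this function has second derivative $-1/(2(1-\mu^2))$. It vanishes at 0 by (1), and it is positive at $\pm\frac15$. By concavity, it is at least a positive constant times $|\mu|$. Consequently, for some $c'>0$,
$$r_j:=\frac{d_j}{\mathrm{kl}(\theta_j^*,\tau)}\le\frac12-c'|\theta_j^*|+O(\eta^*).\tag{13}$$

Fix a probe $j$ and a source $k\in\{g,v\}\setminus\{j\}$. Apply (11) and (13) to $k$, and use $d_j\le\kappa/2+O(\eta^*)$. Then (12) gives
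$$\kappa m_j(t)\ge(1-O(\eta^*))\log t\qquad\text{for all large }t.$$
If $j$ is played infinitely often, then (11) and (12) along those rounds give $r_j+r_k\ge1$. By (13), $|\theta^*_j|=O(\eta^*)$, and (11) becomes
$$\kappa m_j(t)\le(1+O(\eta^*))\log t\qquad\text{at all late plays of }j.$$

Finally, $m_j/n_j\to\alpha_j^*\omega/c_j$, where $\alpha^*_g=1+\delta^*$ and $\alpha_j^*=1+O(\eta^*)$ otherwise. The last two displays therefore give (T1) and (T2) for all large $s$. A large $s_0$ absorbs the earlier rounds and the finitely many alarms. ∎

### D.2 Proof of Theorem 3(a)

Suppose the machine runs forever. By Proposition 1(a), items 2 and 3 of Lemma 10 are incompatible. Hence, for every $p^*\in\mathcal P_M$, alarms are played infinitely often almost surely.

Fix $n$. The probability of fewer than $n$ alarms before round $t$ is a polynomial in $p^*$, and it decreases to zero as $t\to\infty$. By Dini's theorem, it converges uniformly on the compact set $\mathcal P_M$.

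The regret in round $t$ is at most a constant times
$$\|\tilde p_t-p^*\|_1\le\|\tilde w-w^*\|_1+\sum_kw_k^*|\tilde\theta_k-\theta_k^*|.$$
The first term has expectation $O(t^{-1/2})$, uniformly in $p^*$. Fix $\varepsilon>0$. Each index with $w^*_k\le\varepsilon$ contributes at most $2\varepsilon$.

For the other indices, use Hoeffding's inequality and a union bound. They give an $n$, independent of $p^*$, such that with probability at least $1-\varepsilon$ we have $m_k\ge\varepsilon^{-2}$ and $|\mu_k-\theta^*_k|\le\varepsilon$ whenever $n_k\ge n$. The posterior mean of $|\tilde\theta_k-\theta^*_k|$ is then $O(\varepsilon)$.

Every alarm increases every $n_k$. So the expected regret in round $t$ is $O(\varepsilon)$ for all large $t$, uniformly in $p^*$. Summing over rounds proves the claim. ∎

### D.3 Proof of Theorem 3(b)

Suppose the machine halts. Choose a small $\delta\le\delta_0$ and put $\eta=\delta/K$. Then choose $\xi>0$ much smaller than $\eta$. Let $p^*$ belong to the open set
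$$|\theta_k^*|<\xi,\qquad|w_k^*/w_k^\delta-1|<\xi\qquad(k\in\mathcal K),$$
where $w^\delta$ is defined in Appendix B. The default action is uniquely optimal there. Finally, choose a large integer $s_0$. Constants in $O(\cdot)$ depend only on the game.

**A prescribed start.** After the initial phase, play the alarm (A4) $n_0=\lceil\xi s_0\rceil$ times. Then bring each probe with $b_j>0$ to count $b_js_0$, and follow TS from then on. This prefix ends in a round $t_0=\Theta(s_0)$, that is, at time $O(\log s_0)\le s_0/2$.

By non-degeneracy, TS itself plays this prefix with positive probability, whatever the feedback. It therefore suffices to prove linear regret with positive probability for the modified policy.

For large $s_0$, the following hold together with probability at least $1/2$:

- (F2), and (F3) with $a=s_0$;
- for all $k$ and $t>t_0$, $|\mu_k|\le2\xi$ and $|m_k/(w_k^\delta n_k)-1|\le2\xi$;
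- for all $t>t_0$, $Q_t(\max_k|w_k/w_k^\delta-1|>3\xi)\le t^{-2}$.

The second statement follows from $n_k\ge n_0$ and the strong law. The third follows from the strong law and exponential concentration of Beta distributions. We work on this event and show that no alarm is played after $t_0$. Consider the rounds $t>t_0$ up to and including the first such alarm.

**Tracking.** All $m_k$ are large. So (3) and (R3) give, for every probe $j$,
$$P_t(j)\le e^{-(1-O(\xi))\kappa m_j(t)},\qquad P_t(j)+P_t(\mathcal A)\ge e^{-(1+O(\xi))\kappa m_j(t)}.\tag{14}$$
By (F2), whenever $j$ is played,
$$\kappa m_j(t)\le(1+O(\xi))\log t.\tag{15}$$
Hence all probe counts and all $m_k$ are $O(s+s_0)$.

Sum the second inequality of (14) over the earlier rounds. Since $m_j$ is nondecreasing, (F3) gives
$$(t-t_0-1)\,e^{-(1+O(\xi))\kappa m_j(t)}=O(s+s_0).$$
If $c_js>n_0$, then $s_0=O(s/\xi)$ and $t$ is exponentially large in $s_0$. In that case,
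$$\kappa m_j(t)\ge(1-O(\xi))\log t.\tag{16}$$
If $c_js\le n_0$, then (16) follows directly from $n_j\ge n_0$.

The alarms contribute only $O(\xi s_0)$ to $n_j$. So (15) and (16) show that the primed network is $(\beta,s_0)$-tracking with $\beta=O(\xi)\le\delta/\Gamma$. Proposition 1(b) gives $N_o(s)\ge10^{-5}s$, and hence $\kappa m_h(t)\ge9\log t$.

**Alarm probabilities.** Consider samples with $\max_k|w_k/w_k^\delta-1|\le3\xi$. The alarms (A1) and (A2) then have negative reward.

Suppose an alarm (A3) has nonnegative reward. Writing $u_j=\pm\theta_j-\frac15$, we have $\alpha_ju_j+\alpha_ku_k\ge\eta/2$, with $|\alpha_j-1|,|\alpha_k-1|\le2\delta$. The function $\mathrm{kl}(0,\cdot)$ is even and 1-strongly convex, with derivative $5/24$ at $1/5$. Therefore
$$\mathrm{kl}(0,\theta_j)\ge\frac\kappa2+\frac5{24}u_j+\frac{u_j^2}2\ge\frac\kappa2+\frac5{24}\alpha_ju_j-2\delta^2.$$
Since $\eta=\delta/K$ and $\delta$ is small,
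$$\mathrm{kl}(0,\theta_j)+\mathrm{kl}(0,\theta_k)\ge\kappa+\frac{5\eta}{48}-4\delta^2\ge\kappa+\frac{\eta}{10}.\tag{17}$$

Expanding the divergence gives $\mathrm{kl}(\mu,\theta)\ge(1-|\mu|)\mathrm{kl}(0,\theta)-|\mu|\log2$. Let $m=\min\{m_j,m_k\}$. By (16) and $n_j,n_k\ge n_0$, this is at least a constant times $\xi(s+s_0)$. So the polynomial factors in (3) are at most $e^{\xi m}$.

By (3), (16) and (17), the $Q_t$-probability of these samples is at most
$$e^{-m(\kappa+\eta/10-O(\xi))}\le t^{-1-\varepsilon}$$
for some fixed $\varepsilon>0$. Similarly, (A4) requires $\theta_h\ge\tau$, which has $Q_t$-probability at most $t^{-2}$. Hence $P_t(\mathcal A)\le1/(t\log^2t)$ when $s_0$ is large. By (F2), no alarm is played in round $t$. So there is no first alarm after $t_0$.

**Regret.** The sign of $z$ is never observed again. Thus $Q_t(\theta_z>\tau)$ equals a fixed $q>0$ for all $t>t_0$. The default action is not optimal for such a sample, so TS plays a suboptimal action with probability at least $c_\pi q$ in every round.

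By (F3), $\liminf_T\mathrm{Reg}(T)/T>0$ on our event. This has positive probability under TS, and Fatou's lemma completes the proof. ∎

## E Proof of Proposition 5

Put $G_i=\sum_{j\ge i}p_j$. Price $i$ has expected loss $\ell_i(p)=\sum_{l>i}G_l+c(1-G_i)$. Let $J$ be the set of prices played infinitely often.

**The set $J$ is upward closed.** Suppose that $i\in J$, $i<N$ and $i+1\notin J$. Let $k\le N$ be maximal such that $J\cap\{i+1,\dots,k\}=\emptyset$. Write $p=(\bar p,r)$, where $\bar p$ merges the outcomes $i,\dots,k$ into one block of mass $q$, and $r$ is the conditional distribution inside the block.

Under the uniform prior, $r$ is uniform and independent of $\bar p$. The likelihood of feedback from $J$ depends only on $\bar p$. There are finitely many other observations, and replacing $r$ by $r'$ multiplies the likelihood of each by at least $\min_jr'_j$. So for each $\varepsilon>0$ there is a random $c_\varepsilon>0$ such that, for all measurable $B$ and all large $t$,
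$$Q_t(\bar p\in B,\ r_k\ge1-\varepsilon)\ge c_\varepsilon Q_t(\bar p\in B).\tag{18}$$

Let $i$ be optimal at $p$, with $q>0$. Let $p'=(\bar p,r')$ with $r'_k\ge1-\varepsilon$, and put $Z=\sum_{l>k}G_l+c(1-G_i)$. Then
$$\ell_k(p')\le Z+c\varepsilon q,\qquad\ell_i(p')\ge Z+(1-\varepsilon)q,\qquad\ell_i(p)\ge Z+G_{k+1}.$$
For $l<i$, the difference $\ell_l-\ell_i$ is the same at $p'$ as at $p$. For $l>k$, the loss $\ell_l$ is unchanged, and it is at least both $\ell_i(p)$ and $c(1-G_i)+cq$. Hence, for $l>k$,
$$\ell_l(p')-Z\ge\max\{G_{k+1},\ cq-NG_{k+1}\}\ge\frac{cq}{N+1}.$$
For small $\varepsilon$, the optimal price at $p'$ therefore lies in $\{i+1,\dots,k\}$. By (18), $P_t(\{i+1,\dots,k\})$ is at least a constant times $P_t(i)$ for large $t$. This contradicts (F1). Thus $J=\{i_0,\dots,N\}$ for some $i_0$.

**Convergence.** Under $Q_t$, the variables $G_2,\dots,G_N$ are independent Beta variables conditioned to be decreasing. Before conditioning, the law of $G_i$ converges to the point mass at $G_i^*$ if $i\in J$, and is eventually fixed otherwise.

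Since $p^*$ has full support, $G^*$ is strictly decreasing. So the probability of the conditioning event is bounded away from zero, and so is the posterior mass of every neighborhood of $p^*$. By (F1), $J$ contains an optimal price.

The posterior also concentrates on $G_i=G^*_i$ for all $i\ge i_0$, and these numbers determine the losses of all prices in $J$. Hence $P_t(i)\to0$ for every suboptimal price. The martingale strong law gives $\mathrm{Reg}(T)=o(T)$ almost surely, and bounded convergence gives the statement in expectation. ∎
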